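# Bubbles or Stalled Negotiations: Financial Networks with Scarce Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jalan, Chakrabarti, and Sarkar, mean-variance firms negotiate bilateral prices until they agree on a stable network of contracts. Existing guarantees for estimated covariances give each firm more observations than counterparties. We ask what happens with fewer. Each firm adds a ridge $\epsilon$ to a singular covariance estimate. As $\epsilon\to0$, contracts may grow like $1/\epsilon$ (a bubble), or negotiations may take order $1/\epsilon$ rounds (a stall). Under a mild nondegeneracy condition, one of these must occur unless the ranks of the estimates add up to exactly the number of permitted contracts. Which one occurs depends on who shares data with whom. When all $n$ firms can trade and continuously distributed data are shared hierarchically, we count bubbles and stalls exactly. With about $\alpha n$ private Gaussian observations per firm and well-conditioned parameters, this market has three phases, with constants independent of $n$. It converges quickly to a bubble for $\alpha<1/2$, stalls for $1/2<\alpha<1$, and avoids both for $\alpha>1$. For identity covariance and equal risk aversions, we find the leading constants, even under light data sharing of any pattern.

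## 1. Introduction

Firms choose their contracts using estimates of risk. A dealer may have hundreds of counterparties but only a few years of monthly data. Its sample covariance is then singular, and some portfolios appear to carry no risk. A lone investor would take unlimited positions in such portfolios. But a dealer cannot act alone. Each of its contracts needs a second signature, from a firm with its own data.

Jalan et al. (2022) model this need for agreement. Their firms have mean-variance utilities, and each pair negotiates a price at which both want the same contract size. They show that the negotiations converge to a stable network when the covariances are positive definite. For estimated covariances, they show that $n\log n$ Gaussian observations per firm nearly preserve the range of usable dampening factors. They also note that firms may use different look-back periods. We study the case where the firms have too little data, and ask:

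1. Can the need for agreement restrain firms that all see riskless profits?
2. Does it matter which firms use the same data?
3. If the firms are restrained, can they still find the stable network quickly?

We first discuss related work.

**Incentive-aware networks.** Jalan and Chakrabarti (2024) let firms misreport their beliefs, under a common positive definite covariance. Finster et al. (2026) study decentralized negotiation over indivisible contracts. We know of no earlier analysis of the model of Jalan et al. with singular estimates.

**Estimation error and arbitrage.** A single Markowitz investor needs at least as many observations as assets, and errors diverge near that point (Pafka and Kondor 2003, El Karoui 2010). Shrinkage is the usual remedy (Ledoit and Wolf 2004). With short sales, existence of equilibrium is tied to the absence of mutually compatible arbitrages (Hart 1974, Werner 1987). Our bubbles are a quadratic case of this idea. Kleinberg and Raghavan (2021) show, in a different model, that relying on a common algorithm can harm a market.

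**Rigidity and generic ranks.** Our count of bubbles minus stalls parallels Maxwell's rule for frameworks (Calladine 1978). Counting bubbles is a rank problem for products of generic linear forms. Brakensiek et al. (2024) show that such problems are dual to symmetric matrix completion, which includes graph rigidity. Exact ranks are known for special graphs, such as complete bipartite graphs (Bolker and Roth 1980). Krivelevich et al. (2024) give degree conditions for full rank. We need exact ranks for a tree-structured family with arbitrary degrees. Our upper bound uses a dimension count familiar from quiver representations (Schofield 1992, Crawley-Boevey 1996).

**Structured random matrices.** Our large-market results use the concentration inequalities of Bandeira et al. (2023, 2024). We also reweight the firms, in the spirit of Barthe (1998) and Forster (2002). The additional step is to bound these weights independently of $n$.

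### 1.1. Our Contributions

**A bubble or a stall (Section 2):** We identify two linear spaces. One governs the size of the stable network, and the other governs the speed of negotiations. Their dimensions differ by the number of contracts minus the total rank of the estimates. This holds for any set of permitted edges.

**The effect of shared data (Section 3):** Suppose that all edges are permitted and the data have a density. We give an exact formula for both dimensions under any hierarchical sharing pattern and any sample sizes. With equal sample sizes, about $n/2$ private observations per firm prevent bubbles. Two equally large data vendors do just as well, while a single vendor must supply about $n$.

**Three phases in large markets (Section 4):** For private Gaussian data, well-conditioned parameters, and all edges permitted, we find transitions at $n/2$ and $n$ observations. Crossing the first removes the bubble but slows negotiations from $O(1)$ to order $1/\epsilon$ rounds. For identity covariance and equal risk aversions, we compute the leading constants.

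**Notation.** Columns of $W,P,M$ are written $w_i,p_i,\mu_i$. The standard basis is $e_1,\dots,e_n$, and $\mathbb R^A=\operatorname{span}\{e_i:i\in A\}$. Spaces of matrices carry the Frobenius inner product. We write $\operatorname{sym}Z=(Z+Z^T)/2$, $x_+=\max(x,0)$, and $\operatorname{sp}$ for the spectrum.

## 2. The Model with Scarce Data

Firm $i$ may trade with the firms in $J_i\subseteq[n]$, where $j\in J_i$ if and only if $i\in J_j$. At least one pair of distinct firms may trade. Let $N$ be the number of permitted contracts, including self-investments.

Contract sizes form a symmetric matrix $W$, and prices form a skew-symmetric matrix $P$. Both vanish on prohibited edges, as does the matrix $M$ of expected returns. Firm $i$ has risk aversion $\gamma_i>0$ and utility
$$w_i^T(\mu_i-p_i)-\gamma_i\,w_i^T\Sigma_iw_i .$$
The pair $(W,P)$ is a *stable point* if every $w_i$ maximizes this utility over $\mathbb R^{J_i}$.

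We take $\Sigma_i=C_i+\epsilon I$, where $C_i\succeq0$ is firm $i$'s estimate and $\epsilon\ge0$ is a ridge. Both matrices act on $\mathbb R^{J_i}$. Let $V_i\subseteq\mathbb R^{J_i}$ be the range of $C_i$. It consists of the risks that firm $i$ can see.

### 2.1. Contract Sizes and Negotiation Times

For $\epsilon>0$ there is a unique stable point $(W_\epsilon,P_\epsilon)$ (Appendix A.1). We measure its size by the *amplification*
$$a_\epsilon=\max\{\|W_\epsilon\|_F:\ \|M\|_F\le1\}.$$

Let $Q_i=(2\gamma_i\Sigma_i)^{-1}$. In each round of the negotiations of Jalan et al., every permitted pair $i\ne j$ updates its price by
$$P_{ij}\leftarrow P_{ij}+\eta\,\frac{e_i^TQ_j(\mu_j-p_j)-e_j^TQ_i(\mu_i-p_i)}{Q_{i;jj}+Q_{j;ii}},$$
where $\eta>0$ is a fixed dampening factor.

A round multiplies the error $P-P_\epsilon$ by $I-\eta\mathcal J$, for an operator $\mathcal J$ with positive eigenvalues. We define the *negotiation time* as
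$$\tau_\epsilon=\lambda_{\max}(\mathcal J)/\lambda_{\min}(\mathcal J).$$
The best $\eta$ gives the convergence factor $(\tau_\epsilon-1)/(\tau_\epsilon+1)$. So, in the worst case, each digit of accuracy takes order $\tau_\epsilon$ rounds.

### 2.2. Bubbles and Stalls

**Definition 1 (Bubbles and Stalls).** Among matrices that vanish on prohibited edges, let
$$\mathcal B=\{W=W^T:\ w_i\perp V_i\ \ \forall i\},\qquad \mathcal S=\{P=-P^T:\ p_i\in V_i\ \ \forall i\}.$$
Nonzero elements of $\mathcal B$ are *bubbles*. Nonzero elements of $\mathcal S$ are *stalls*.

A bubble is a network that every firm's estimate deems riskless. A stall is a change of prices that offers no firm a new riskless profit.

**Assumption 1.** For each permitted pair $i\ne j$, either $e_j\notin V_i$ or $e_i\notin V_j$.

In words, one party to each contract believes that it can hedge the contract perfectly. This holds almost surely for singular sample covariances from data with a density.

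**Theorem 1 (A Bubble or a Stall).** *Fix the estimates $C_i$ and let $\epsilon\to0$.*

1. *If $\mathcal B=0$, then $a_\epsilon=\Theta(1)$, and every $M$ has a unique stable point at $\epsilon=0$. Otherwise $a_\epsilon=\Theta(1/\epsilon)$. In that case, for every $M\not\perp\mathcal B$, there is no stable point at $\epsilon=0$, and $\epsilon W_\epsilon$ converges to a bubble. The prices $P_\epsilon$ converge in both cases.*
2. *Under Assumption 1, $\tau_\epsilon=\Theta(1)$ if $\mathcal S=0$, and $\tau_\epsilon=\Theta(1/\epsilon)$ otherwise.*
3. *$\dim\mathcal B-\dim\mathcal S=N-\sum_i\dim V_i$.*

*Hence, under Assumption 1, $\max(a_\epsilon,\tau_\epsilon)=\Theta(1/\epsilon)$ whenever $\sum_i\dim V_i\ne N$.*

The stall has a simple cause. A firm that sees a perfect hedge reacts sharply to any single price, so each pair takes tiny steps. Along a stall, demands react only mildly. Tiny steps then make almost no progress.

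**Example 1 (Factor models).** Suppose that all firms use the covariance $BB^T$, where $B\in\mathbb R^{n\times k}$ is generic and $k\ge2$. Self-investment is allowed, and each firm has at least $k$ other counterparties.

For two columns $b_1,b_2$ of $B$, the permitted entries of $b_1b_2^T-b_2b_1^T$ form a stall. Bubbles are the solutions of $WB=0$. Rescaling row $i$ of $B$ to $(1,q_i)$ turns them into the self-stresses of a framework with joints $q_i\in\mathbb R^{k-1}$. Gross and Sullivant (2018) use the same correspondence for graphical models. By Laman (1970), a three-factor market has no bubble if and only if every set of $s\ge2$ firms contains at most $2s-3$ trading pairs. $\square$

## 3. Insights for Regulators

Prices stay bounded as a bubble grows. But a regulator can predict bubbles from the sources of the firms' data, without seeing the data.

From now on, all edges are permitted, so $N=\binom{n+1}2$. The observations $x_1,x_2,\ldots\in\mathbb R^n$ have a joint density, and need not be independent. Firm $i$ uses $r_i+1$ of them, and $C_i$ is their sample covariance. Thus $V_i$ is spanned by their differences, and $\dim V_i=\min(r_i,n)$ almost surely.

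### 3.1. Counting Bubbles under Hierarchical Sharing

**Definition 2 (Hierarchical Sharing).** The *audience* of an observation is the set of firms that use it. Sharing is *hierarchical* if any two audiences are nested or disjoint.

This covers any combination of public data, data from each firm's vendor, and private data. It also covers different look-back periods in a common history.

Let $\mathcal A$ be the set of audiences. Let $r_A$ be the number of observations with audience $A$, less one if $A$ is maximal in $\mathcal A$. The deduction accounts for the sample mean.

**Theorem 2 (Exact Number of Bubbles).** *Suppose that sharing is hierarchical. For an integer vector $d=(d_A)_{A\in\mathcal A}$, define*
$$k_A=|A|-\sum_{B\subseteq A}d_B,\qquad k=n-\sum_Ad_A,\qquad F(d)=\binom{k+1}2-\sum_Ak_A(r_A-d_A).$$
*Call $d$ admissible if $0\le d_A\le r_A$ and $k_A\ge0$ for all $A$. Then, almost surely,*
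$$\dim\mathcal B=\max\{F(d):\ d\text{ admissible}\}.$$

The value $F(0)$ counts contracts minus constraints. The other values account for constraints that become redundant because both parties hold the same contract. Theorem 1 then gives the number of stalls.

The maximum can be found in polynomial time. Work upward through $\mathcal A$, and store the least value of $\sum_{B\subseteq A}k_B(r_B-d_B)$ for each value of $k_A$.

**Corollary 1 (Data Requirements).** *Order the firms so that $r_1\le\dots\le r_n$. In each case below, almost surely, there is no bubble if and only if the stated condition holds.*

1. *Private data: $r_1+\dots+r_s\ge\binom{s+1}2$ for all $s$.*
2. *A common history, of which each firm uses the most recent part: $r_i\ge i$ for all $i$.*
3. *Vendors with disjoint datasets of size $r+1$, one vendor per firm: $r\ge\max\{b,(n+1)/2\}$, where the largest vendor has $b$ clients.*
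4. *$r+1$ observations per firm, of which $p+1\le n$ are public and the rest private ($p\ge0$):*
$$r\ge\frac{n+1}2+\frac{p(p-1)}{2n}.$$

The first condition is Landau's (1953) inequality for tournament scores, with one added to each score for self-investment. The second resembles the triangular count for identifying structural autoregressions (Rubio-Ramírez et al. 2010).

**Example 2 (One hundred firms).** With private data, 52 observations per firm prevent bubbles. The same is true with two vendors serving 50 firms each. The requirement rises to 64 if 51 observations are public and the rest private. It is 81 if one vendor serves 80 firms, and 101 if one vendor serves everyone. $\square$

**Example 3 (Both failures at once).** Three vendors serve four firms each, and supply 5, 6, and 12 observations. These sample sizes would prevent bubbles if the data were private. Also, every vendor has more observations than clients. But $d=(0,0,2)$ gives $F(d)=55-16-20-18=1$. So there is a bubble, and Theorem 1 gives $\dim\mathcal S\ge3$. $\square$

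### 3.2. Effect of Concentrating the Data

The next result does not need a hierarchy.

**Proposition 1.** *Replace two observations with audiences $A$ and $B$ by observations with audiences $A\cup B$ and $A\cap B$. The almost-sure dimensions of $\mathcal B$ and $\mathcal S$ do not decrease. For fixed sample sizes, both dimensions are smallest for private data and largest for a common history.*

Thus, for every sharing pattern, condition 1 of Corollary 1 is necessary to prevent bubbles, and condition 2 is sufficient.

## 4. Pairwise Negotiations in Large Markets

The constants in Theorem 1 depend on the data, and could grow with $n$. We now rule this out for Gaussian data. Each firm has $r+1$ observations, where $r/n\to\alpha\in(0,\infty)\setminus\{1/2,1\}$.

**Theorem 3 (Three Phases).** *Suppose that the observations are private and independent, and that those of firm $i$ have law $\mathcal N(0,\Sigma_i^\circ)$. Suppose that all $\gamma_i$ and all eigenvalues of the $\Sigma_i^\circ$ lie in $[1/\kappa,\kappa]$. With probability tending to one, the following bounds hold for all $\epsilon\in(0,1]$, with constants depending only on $\alpha$ and $\kappa$.*

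| Sample size | Amplification $a_\epsilon$ | Negotiation time $\tau_\epsilon$ |
|---|---|---|
| $\alpha<1/2$ | $\Theta(1/\epsilon)$ | $\Theta(1)$ |
| $1/2<\alpha<1$ | $\Theta(1)$ | $\Theta(1/\epsilon)$ |
| $\alpha>1$ | $\Theta(1)$ | $\Theta(1)$ |

In the middle phase, every firm sees riskless portfolios, yet its counterparties keep it in check. The cost is slow agreement. When $\alpha<1$ and the ridge is small, quick agreement is therefore a warning sign.

For identity covariance we can find the constants, and allow any pattern of light sharing.

**Theorem 4 (Leading Constants).** *Let the observations be independent $\mathcal N(0,I)$ vectors, and let all $\gamma_i=1/2$. Suppose that the largest audience has size $o(n/\log^3n)$. For fixed $\epsilon>0$,*
$$a_\epsilon\to\Big[\epsilon+\big(1-1/\sqrt{2\alpha}\big)_+^2\Big]^{-1}\quad\text{in probability}.$$
*There is also a constant $C_\alpha$ such that, for each fixed $\epsilon\in(0,1/C_\alpha)$, we have $|\tau_\epsilon/\tau^*-1|\le C_\alpha\epsilon$ with probability tending to one, where*
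$$\tau^*=\begin{cases}\dfrac{2}{(\sqrt{1-\alpha}-\sqrt\alpha)^2},&\alpha<1/2,\\[2ex] \dfrac{(\sqrt{1-\alpha}+\sqrt\alpha)^2(\sqrt{2\alpha-1}+1)^2}{4\alpha\epsilon},&1/2<\alpha<1,\\[2ex] \left(\dfrac{\sqrt{2\alpha-1}+1}{\sqrt{2\alpha-1}-1}\right)^2,&\alpha>1.\end{cases}$$

A lone investor has the same amplification with $\alpha$ in place of $2\alpha$. By this measure, the second signature on each contract is worth a doubling of every firm's data.

## 5. Conclusions

Bilateral agreement lets firms correct each other's blind spots without exchanging data. With equal sample sizes and all edges permitted, it halves the data needed for a stable network, unless the sources are concentrated. But the surplus information that removes a bubble also creates a stall.

Our results have limits. The exact count needs hierarchical sharing, and other patterns receive only the bounds of Proposition 1. The large-market results omit $\alpha=1/2$ and $\alpha=1$. Finally, the slow convergence concerns pairwise negotiations with a fixed dampening factor. Other protocols may do better.

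## Appendix A. Proofs

### A.1. Proof of Theorem 1

**Part 1.** By concavity, $(W,P)$ is stable if and only if $p_i=\mu_i-2\gamma_i\Sigma_iw_i$ for all $i$. These columns form a skew-symmetric matrix if and only if $\mathcal H_\epsilon W=\operatorname{sym}M$. Here $\mathcal H_\epsilon$ is the self-adjoint operator on permitted symmetric matrices with
$$\langle W,\mathcal H_\epsilon W\rangle=2\sum_i\gamma_i\,w_i^T(C_i+\epsilon I)w_i.\tag{1}$$
So for $\epsilon>0$ the stable point is unique, and $a_\epsilon=1/\lambda_{\min}(\mathcal H_\epsilon)$. Also $\ker\mathcal H_0=\mathcal B$, which gives the claims at $\epsilon=0$.

Write $\mathcal H_\epsilon=\mathcal H_0+\epsilon\mathcal G$ with $\mathcal G\succ0$. Choose a $\mathcal G$-orthonormal basis $(U_l)$ with $\mathcal H_0U_l=h_l\mathcal GU_l$. Then
$$W_\epsilon=\sum_l\frac{\langle M,U_l\rangle}{h_l+\epsilon}\,U_l .$$
The $U_l$ with $h_l=0$ span $\mathcal B$. Hence $W_\epsilon=W^\circ/\epsilon+W'_\epsilon$, where $W^\circ\in\mathcal B$ and $W'_\epsilon$ converges. We have $W^\circ\ne0$ exactly when $M\not\perp\mathcal B$. Finally, $\Sigma_iw_i=w_i^\circ+\Sigma_iw_i'$ converges, so the prices converge.

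**Part 2.** The update rule gives
$$(\mathcal JP)_{ij}=\frac{e_i^TQ_jp_j-e_j^TQ_ip_i}{Q_{i;jj}+Q_{j;ii}}.$$
For permitted skew-symmetric $P$ and $P'$,
$$\sum_{i<j}(Q_{i;jj}+Q_{j;ii})\,P'_{ij}(\mathcal JP)_{ij}=\sum_i(p'_i)^TQ_ip_i .$$
So $\mathcal J$ is self-adjoint for a weighted inner product, with Rayleigh quotient
$$\frac{\sum_ip_i^TQ_ip_i}{\sum_ip_i^T\operatorname{diag}(Q_i)\,p_i}.\tag{2}$$
The quotient equals 1 when $P$ involves a single pair. Also $Q_i\preceq n\operatorname{diag}(Q_i)$. Hence $1\le\lambda_{\max}(\mathcal J)\le n$.

Let $\Pi_i$ project onto the orthogonal complement of $V_i$ in $\mathbb R^{J_i}$. Then $Q_i$ equals $\Pi_i/(2\gamma_i\epsilon)$ on that complement, and has eigenvalues $\Theta(1)$ on $V_i$. By Assumption 1, the denominator of (2) is $\Theta(\|P\|_F^2/\epsilon)$.

If $\mathcal S=0$, the form $\sum_i\|\Pi_ip_i\|^2$ is positive definite, so $\lambda_{\min}(\mathcal J)=\Theta(1)$. Otherwise, the numerator is $O(\|P\|_F^2)$ on $\mathcal S$ and $\Omega(\|P\|_F^2)$ everywhere. So $\lambda_{\min}(\mathcal J)=\Theta(\epsilon)$.

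**Part 3.** Apply $\operatorname{sym}$ to the space of matrices whose $i$th column lies in $V_i$ for every $i$. The kernel is $\mathcal S$. The orthogonal complement of the image, among permitted symmetric matrices, is $\mathcal B$. The claim follows from rank–nullity. $\square$

### A.2. Proof of Theorem 2

For each maximal audience, pick one of its observations. Subtract it from all other observations whose audiences lie inside that one, and then discard it. This leaves $r_A$ vectors at each $A$, with a joint density. A symmetric $W$ lies in $\mathcal B$ exactly when $w_i^Tx=0$ for each $A$, each $i\in A$, and each vector $x$ at $A$.

We prove the formula in this form, for any rooted tree of nonempty sets. The root is $[n]$; we add it with $r_{[n]}=0$ if needed. The children of a node are disjoint subsets of it, and a child may equal its parent. We write $B\subseteq A$ when $B$ is $A$ or a descendant of $A$, and $A^+$ for the parent of $A$. The root has $k_{[n]}=k$.

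**Upper bound.** For a symmetric $W$, let $K_A=\ker W\cap\mathbb R^A$. This space contains the direct sum of the spaces $K_B$ over the children $B$ of $A$. Let $d_A$ be the codimension of that sum in $K_A$. Then $k_A$ is the rank of the columns of $W$ indexed by $A$. In particular, $0\le k_A\le k_{A^+}$.

Fix such a vector $d$, and choose the spaces $K_A$ from the leaves upward. Each choice is a $d_A$-plane in a space of dimension $k_A+d_A$, and has $k_Ad_A$ parameters. Then $W$ is a symmetric form on $\mathbb R^n/K_{[n]}$. So the matrices with this $d$ form a semialgebraic set of dimension at most $\binom{k+1}2+\sum_Ak_Ad_A$.

For each such $W$, the condition $W\in\mathcal B$ puts $k_A$ independent linear equations on each vector at $A$. Hence the set of pairs (matrix, data) has dimension at most $F(d)$ plus the dimension of the data space. By semialgebraic triviality (Bochnak et al. 1998), its fiber over almost every dataset is empty or has dimension at most $F(d)$. Since $\mathcal B$ is a finite union of these fibers, $\dim\mathcal B\le F(d)$ for some such $d$.

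This $d$ may have $d_A>r_A$. We repair it from the leaves upward. At a non-root node with excess $z=d_A-r_A>0$, move $z$ from $d_A$ to $d_{A^+}$. This raises $k_A$ and leaves the other ranks unchanged. It changes $F$ by $z(k_{A^+}-k_A)$, evaluated before the move. Both ranks still have their original values at that time, so the change is nonnegative.

At the root, discard any excess $z$. This changes $F$ by $\binom{k+z+1}2-\binom{k+1}2-kz\ge0$. The final vector is admissible.

**Lower bound.** Let $d^*$ be an admissible maximizer, with ranks $k_A^*$. We show that $\dim\mathcal B\ge F(d^*)$ for all data, by induction on the number of nodes.

*Step 1: Two reductions.* Suppose that $k_A^*=0$ for some $A$, and take a highest such node. If it is the root, then $F(d^*)\le0$ and we are done. Otherwise, delete the firms in $A$ and the subtree at $A$. The remaining ranks are unchanged, and $F$ loses only nonpositive terms. Bubbles of the smaller market extend by zero, so induction applies.

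Next, suppose that $d_A^*=r_A$ at a non-root node. Give its vectors and its children to $A^+$, delete $A$, and add $r_A$ to $d^*_{A^+}$. This preserves $F$ and can only shrink $\mathcal B$. Again induction applies.

We may now assume that all $k_A^*\ge1$, and that $d_A^*<r_A$ except possibly at the root.

*Step 2: Optimality conditions.* Define
$$g_A(d)=k_A-k+\sum_{B\supseteq A}(r_B-d_B).$$
Let $\delta_A$ be the unit vector for coordinate $A$. Direct calculation gives
$$\partial F/\partial d_A=g_A(d)-\tfrac12,\qquad F(d+\delta_A)-F(d)=g_A(d)-1.$$
If $d_A^*<r_A$, then $d^*+\delta_A$ is admissible. Otherwise $A$ is the root and $g_A(d^*)=0$. Hence
$$g_A(d^*)\le1\quad\text{for all }A.\tag{3}$$

We also have $k_A^*\le k^*_{A^+}$. This is immediate if $d^*_{A^+}=0$. Otherwise, moving one unit from $d^*_{A^+}$ to $d^*_A$ is admissible, and changes $F$ by $k_A^*-k^*_{A^+}+(r_A-d_A^*-1)$. This change cannot be positive.

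Both $k_A$ and $k_{A^+}-k_A$ are nonincreasing in every coordinate of $d$. So
$$1\le k_A\le k_{A^+}\quad\text{whenever }0\le d\le d^*.\tag{4}$$

*Step 3: Removing a redundant vector.* For $0\le d\le d^*$, a *configuration of type $d$* consists of:

- a $k$-dimensional space $U$;
- subspaces $E_A\subseteq U$ of dimensions $k_A$, with $E_A\subseteq E_{A^+}$;
- $r_A-d_A$ vectors of $U$ at each node $A$.

A *solution* is a symmetric bilinear form $W$ on $U$ with $W(E_A,x)=0$ for each $A$ and each vector $x$ at $A$. Let $\beta(d)$ be the least dimension of the solution space over all configurations of type $d$. Counting equations gives $\beta(d)\ge F(d)$. Our market has type $0$, so $\dim\mathcal B\ge\beta(0)$.

We claim that $\beta(d)\ge\beta(d+\delta_A)$ whenever $d_A<d_A^*$ and $g_A(d)\ge1$.

Take a configuration attaining $\beta(d)$. Small perturbations cannot increase the dimension of the solution space. So we may assume that its vectors are in general position, both in $U$ and modulo $E_A$.

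Since $g_A(d)\ge1$, we can choose $k-k_A+1$ vectors at $A$ and its ancestors, including a vector $x^\circ$ at $A$. They are independent in $U$, because $k_A\ge1$. Modulo $E_A$, they have a relation with all coefficients nonzero. This gives a nonzero combination $v\in E_A$ that involves $x^\circ$.

Pass to $U/\mathbb Rv$ and discard $x^\circ$. For $B\supseteq A$, the image of $E_B$ has dimension $k_B-1$. Every other image has dimension at most $k_B$. Working down from the root, enlarge each of these to dimension $k_B$ inside its parent. This is possible by (4), applied to $d+\delta_A$. We obtain a configuration of type $d+\delta_A$.

Its solutions pull back injectively to forms on $U$ that satisfy all retained constraints. They also satisfy $W(E_A,x^\circ)=0$, since $x^\circ$ is a combination of $v$ and retained vectors at $A$ or its ancestors. This proves the claim.

*Step 4: Greedy removal is optimal.* Start at $d=0$ and apply Step 3 as long as possible. We stop at some $d\le d^*$ such that $g_A(d)\le0$ whenever $d_A<d_A^*$. The trapezoid rule is exact for the gradient of a quadratic. So (3) gives
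$$F(d^*)-F(d)=\frac12\sum_A(d_A^*-d_A)\big(g_A(d)+g_A(d^*)-1\big)\le0.$$
Therefore $\dim\mathcal B\ge\beta(0)\ge\beta(d)\ge F(d)\ge F(d^*)$. $\square$

### A.3. Proof of Corollary 1

**Part 1.** Here $d_{\{i\}}\in\{0,1\}$. If $S$ is the set of firms with $d_{\{i\}}=0$, then $F=\binom{|S|+1}2-\sum_{i\in S}r_i$. Admissibility forces firms with $r_i=0$ into $S$, but adding them only increases $F$.

**Part 2.** Suppose that $r_i<i$. Choose a nonzero $z\in\mathbb R^{[i]}$ orthogonal to $V_i$. Since $V_1\subseteq\dots\subseteq V_i$, the matrix $zz^T$ is a bubble.

Conversely, suppose that all $r_i\ge i$, and let $W\in\mathcal B$. If the columns after the $i$th vanish, then $w_i\in\mathbb R^{[i]}\cap V_i^\perp$, which is almost surely zero. Downward induction gives $W=0$.

**Part 3.** If $r<(n+1)/2$, then $F(0)>0$. If $r<b$, the largest vendor's clients support a bubble $zz^T$ as above.

Conversely, assume both inequalities. Put $D=\sum_Ad_A=n-k$ and $c=r-(k+1)/2\ge D/2$. Then $F=\sum_Ak_A(d_A-c)$. This is nonpositive if all $d_A\le D/2$. Otherwise, the largest coordinate has $d_A>D/2$, and there are two cases.

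- If $2k_A\ge k+1$, then $r\ge k_A+d_A$ gives $c\ge d_A$, so $F\le0$.
- If $2k_A\le k$, then $\sum_Bk_Bd_B\le k_Ad_A+(k-k_A)(D-d_A)\le kD/2\le kc$, so $F\le0$.

**Part 4.** Suppose that $s$ firms have $d_{\{i\}}=0$. Raising $d_{[n]}$ by one changes $F$ by $p-d_{[n]}-1$. So we may take $d_{[n]}=\min(p,s)$. If $s\le p$, then $F\le0$. If $s>p$, then
$$F=\binom{s-p+1}2-s(r-p)=s\left[\frac{s+1}2+\frac{p(p-1)}{2s}-r\right].$$
The bracket increases with $s$ in this range, so $s=n$ decides the condition. $\square$

### A.4. Proof of Proposition 1

The equations defining $\mathcal B$ are polynomial in the data. So the almost-sure value of $\dim\mathcal B$ is its minimum over all datasets. Shared data are a special case of private data, which proves the claim about the minimum.

Take generic data for the new pattern, with $u$ at $A\cup B$ and $v$ at $A\cap B$. In the old pattern, place $u$ at $A$ and $u+t(v-u)$ at $B$. For $t\ne0$, the firms in $A\cap B$ have the same spaces $V_i$ in both patterns. The equations of all other firms converge to those of the new pattern as $t\to0$. A kernel cannot lose dimension in a limit, so the replacement does not decrease $\dim\mathcal B$.

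Replacing two incomparable audiences increases the sum of squared audience sizes. Repeating this ends in a chain, which is a common history. The sample sizes never change, so Theorem 1 transfers all the claims to $\mathcal S$. $\square$

### A.5. A Comparison Lemma

For a Gaussian matrix $X$, let $v(X)^2$ be the operator norm of the covariance matrix of its entries. We use the following result of Bandeira et al. (2023, 2024).

Let $L$ be a $D\times D$ symmetric matrix with jointly Gaussian entries. Put $\hat L=L-\mathbb EL$ and $\sigma^2=\|\mathbb E\hat L^2\|$. Let $L_{\rm free}$ be obtained by replacing its independent Gaussian coefficients with free semicircular variables. With probability at least $1-e^{-t^2}$, the Hausdorff distance between $\operatorname{sp}L$ and $\operatorname{sp}L_{\rm free}$ is at most
$$C\big(v(L)^{1/2}\sigma^{1/2}\log^{3/4}D+v(L)\,t\big),\tag{5}$$
where $C$ is universal.

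**Lemma 1.** *Let $X=[X_1,X_2]$ be a centered Gaussian matrix of size $D_0\times(D_1+D_2)$, where $D_1=0$ is allowed. Suppose that $\mathbb EX^TX=I$ and $\mathbb EX_lX_l^T=(D_l/D_0)I$ for $l=1,2$. Let $G$ have the same shape and independent $\mathcal N(0,1/D_0)$ entries. Fix $\epsilon>0$ and define*
$$R(X)=X_2^T(I+X_1X_1^T/\epsilon)^{-1}X_2 .$$
*Suppose that $D_0\to\infty$, $D_1+D_2=O(D_0)$, and $v(X)^2\log^3D_0\to0$. Then the Hausdorff distance between $\operatorname{sp}R(X)$ and $\operatorname{sp}R(G)$ tends to zero in probability.*

*Proof.* For real $s$, let
$$L_X(s)=\begin{pmatrix}-I&X_1&X_2\\X_1^T&\epsilon I&0\\X_2^T&0&-sI\end{pmatrix}.$$
Its mean lies in the algebra of matrices $\operatorname{diag}(c_0I,c_1I,c_2I)$. The map $Z\mapsto\mathbb E\hat LZ\hat L$ preserves this algebra. For both $X$ and $G$, it sends $(c_0,c_1,c_2)$ to $((c_1D_1+c_2D_2)/D_0,\,c_0,\,c_0)$.

The moments of the free model are sums over noncrossing pairings. Each term is computed from products of the mean and nested applications of this map. So the two free models have the same moments. Their trace is faithful, so they have the same spectrum. By (5), the spectra of $L_X(s)$ and $L_G(s)$ are within $o(1)$ in probability. In particular, $\|X\|$ is bounded by a constant with probability tending to one.

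The leading $2\times2$ block of $L_X(s)$ has an inverse of norm at most $\max(1,1/\epsilon)$. Its Schur complement is $R(X)-sI$. Block inversion gives
$$c\min\{1,\operatorname{dist}(s,\operatorname{sp}R(X))\}\le\operatorname{dist}(0,\operatorname{sp}L_X(s))\le\operatorname{dist}(s,\operatorname{sp}R(X)),$$
where $c>0$ depends only on $\epsilon$ and the bound on $\|X\|$. The same holds for $G$.

Apply these facts on a fixed finite grid of small mesh $h$ that covers both spectra. Every point of either spectrum is then within $h+(h+o(1))/c$ of the other. Let $h\to0$. $\square$

### A.6. Proof of Theorem 3

Let $H_i$ be the operator on symmetric matrices with quadratic form $w_i^T\Sigma_i^\circ w_i$. We first reweight the firms so that they share the task of monitoring risk equally.

**Lemma 2.** *There are weights $\theta_i\in[1,(2\kappa^2)^6]$ such that $H=\sum_i\theta_iH_i$ satisfies $\theta_i\operatorname{tr}(H_iH^{-1})=(n+1)/2$ for all $i$.*

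*Proof.* Let $H_i^0$ have quadratic form $\|w_i\|^2$, so that $H_i^0/\kappa\preceq H_i\preceq\kappa H_i^0$. The operator $\sum_i\theta_iH_i^0$ is diagonal, with entry $(\theta_i+\theta_j)/2$ for each contract $i\le j$. Hence
$$\log\det\sum_ie^{s_i}H_i-\frac{n+1}2\sum_is_i\ \ge\ \frac12\sum_{i<j}|s_i-s_j|-N\log(2\kappa).$$
The left side is unchanged by adding a constant to every $s_i$. So it has a minimizer. The first-order conditions are the required equations, with $\theta_i=e^{s_i}$.

It remains to bound the weights. Rescale and reorder so that $1=\theta_1\le\dots\le\theta_n$. For positive semidefinite $Y,Z$ with invertible sum,
$$\operatorname{tr}Y(Y+Z)^{-1}=N-\operatorname{tr}Z(Y+Z)^{-1}$$
increases with $Y$ and decreases with $Z$. Take $Y=\sum_{i\le l}\theta_iH_i$ and $Z=H-Y$, and compare with the diagonal operators. For $1\le l<n$, we get
$$\frac{l(n+1)}2\le\binom{l+1}2+\sum_{i\le l<j}\frac{\kappa^2\theta_i}{\kappa^2\theta_i+\theta_j}.$$
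So the terms in the last sum average at least $1/2$.

Put $\Lambda=2\kappa^2$. A term with $\theta_j>\Lambda\theta_i$ is below $1/3$. Hence at least a quarter of the pairs $i\le l<j$ have $\theta_j\le\Lambda\theta_i$. In particular, at least a quarter of the indices $j>l$ have $\theta_j\le\Lambda\theta_l$.

Apply this three times, starting from $l=1$. At most $(3/4)^3n<n/2$ weights exceed $\Lambda^3$. By the symmetric argument from the top, fewer than $n/2$ weights are below $\theta_n/\Lambda^3$. Some weight lies in neither group, so $\theta_n\le\Lambda^6$. $\square$

We now prove the theorem. Below, $c$ and $C$ depend only on $\alpha$ and $\kappa$, and all bounds hold with probability tending to one.

**Step 1: Single firms.** We can write $C_i=r^{-1}\sum_{s=1}^ry_{is}y_{is}^T$ with independent $y_{is}\sim\mathcal N(0,\Sigma_i^\circ)$. Standard bounds for Gaussian singular values and random projections fail with probability $e^{-cn}$ (Vershynin 2018). By a union bound, all nonzero eigenvalues of all the $C_i$ lie in $[c,C]$. If $\alpha>1$, then (1) and (2) finish the proof.

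Suppose that $\alpha<1$. Then $V_i=(\Sigma_i^\circ)^{1/2}U_i$ for a uniformly random $r$-plane $U_i$. So, for all $i$ and $j$,
$$\Pi_{i;jj}=\operatorname{dist}(e_j,V_i)^2\ge\kappa^{-1}\operatorname{dist}\big((\Sigma_i^\circ)^{-1/2}e_j,U_i\big)^2\ge c.$$
The denominator of (2) is therefore $\Theta(\|P\|_F^2/\epsilon)$. The numerator lies between $c\|P\|_F^2$ and $C\|P\|_F^2/\epsilon$. So $1\le\lambda_{\max}(\mathcal J)\le C$ and $\lambda_{\min}(\mathcal J)\ge c\epsilon$.

**Step 2: The whole market.** Define $X_+$ on symmetric matrices by $(X_+W)_{is}=y_{is}^Tw_i/\sqrt r$. Let $Y$ be $X_+H^{-1/2}$ with row $(i,s)$ multiplied by $\sqrt{\theta_i}$. The rows of $Y$ are independent, with covariances $\theta_iH^{-1/2}H_iH^{-1/2}/r\preceq I/r$. By Lemma 2,
$$\mathbb EY^TY=I,\qquad\mathbb EYY^T=\frac N{nr}I,\qquad v(Y)^2\le1/r.$$
Apply Lemma 1 with $D_1=0$, to $Y$ if $\alpha>1/2$ and to $\sqrt{nr/N}\,Y^T$ if $\alpha<1/2$. By Bai and Yin (1993), the $\min(nr,N)$th singular value of $Y$ tends to $|1-1/\sqrt{2\alpha}|>0$. The weights are bounded and $H\succeq I/\kappa$. So the corresponding singular value of $X_+$ is at least $c$.

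**Step 3: The case $1/2<\alpha<1$.** Step 2 gives $\|X_+W\|\ge c\|W\|_F$. So $a_\epsilon=\Theta(1)$ by (1). Theorem 1 gives $\mathcal S\ne0$. On $\mathcal S$, the numerator of (2) is at most $C\|P\|_F^2$ by Step 1. Hence $\tau_\epsilon=\Theta(1/\epsilon)$.

**Step 4: The case $\alpha<1/2$.** Theorem 1 gives $\mathcal B\ne0$, so $a_\epsilon=\Theta(1/\epsilon)$ by (1).

Given a skew-symmetric $P$, let $Z$ have columns $(I-\Pi_i)p_i=r^{-1/2}\sum_s\xi_{is}y_{is}$. Then $\operatorname{sym}Z=X_+^T\xi$. Steps 1 and 2 give
$$\|Z\|_F\le C\|\xi\|\le C'\|\operatorname{sym}Z\|_F=C'\|\operatorname{sym}(P-Z)\|_F\le C'\|P-Z\|_F.$$
So $\sum_i\|\Pi_ip_i\|^2=\|P-Z\|_F^2\ge c\|P\|_F^2$. The numerator of (2) is thus at least $c\|P\|_F^2/\epsilon$, and $\tau_\epsilon=\Theta(1)$. $\square$

### A.7. Proof of Theorem 4

**Step 1: Covariances.** Let $T_i$ index the observations of firm $i$, and let $\bar x_i$ be their mean. For $Z\in\mathbb R^{n\times n}$, define
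$$(XZ)_{it}=z_i^T(x_t-\bar x_i)/\sqrt r,\qquad t\in T_i.$$
We view $X$ as a map into the $nr$-dimensional space of arrays $\xi$ with $\sum_t\xi_{it}=0$ for every $i$. Then $X^TX=\bigoplus_iC_i$, which has mean $I$.

Let $X_+$ and $X_-$ be the restrictions of $X$ to symmetric and skew-symmetric matrices. We have $X^T\xi=r^{-1/2}\sum_tx_t\xi_t^T$, where $\xi_t\in\mathbb R^n$ has entries $\xi_{it}$ on the audience of $x_t$ and zeros elsewhere. The symmetric and skew parts of $x_t\xi_t^T$ have squared norms $\frac12(\|x_t\|^2\|\xi_t\|^2\pm(x_t^T\xi_t)^2)$. By independence,
$$\mathbb EX_\pm X_\pm^T=\frac{n\pm1}{2r}I.$$
If the largest audience has size $b$, then $\|X\|_F^2\le(b/r)\sum_t\|x_t\|^2$ for every dataset. Hence $v(X)^2\le b/r$. So Lemma 1 applies both to $X_+$ alone and to $[X_+,X_-]$. Let $G=[G_+,G_-]$ be the comparison matrix, and put $y=1/(2\alpha)$.

**Step 2: Amplification.** By (1), $\mathcal H_\epsilon=X_+^TX_++\epsilon I$. The least eigenvalue of $G_+^TG_+$ tends to $(1-\sqrt y)_+^2$ (Bai and Yin 1993). This gives the limit of $a_\epsilon$.

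**Step 3: Reduction for the negotiation time.** The entries $Q_{i;jj}$ have a common mean, which is at least $1/(1+\epsilon)$ by Jensen's inequality. Each is an $\epsilon^{-3/2}r^{-1/2}$-Lipschitz function of the data. By Gaussian concentration, they are all within $o(1)$ of that mean.

So, by (2), $\tau_\epsilon$ is $1+o(1)$ times the condition number of the compression of $(X^TX+\epsilon I)^{-1}$ to skew-symmetric matrices. By block inversion, that compression equals $(\epsilon I+R(X))^{-1}$. Lemma 1 lets us replace $X$ by $G$.

**Step 4: The independent model.** Suppose that $\alpha>1/2$. The singular values of $G_+$ are bounded away from zero. So $R(G)$ is within $O(\epsilon)$ in norm of $G_-^T\Pi G_-$, where $\Pi$ projects onto the complement of the range of $G_+$. This is a Wishart matrix with $nr-N$ degrees of freedom. Its largest eigenvalue tends to
$$(\sqrt{1-y}+\sqrt y)^2=\frac{(\sqrt{2\alpha-1}+1)^2}{2\alpha}.\tag{6}$$
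If $\alpha>1$, its least eigenvalue tends to $(\sqrt{1-y}-\sqrt y)^2$. The ratio gives the third case.

Now suppose that $\alpha<1$. The nonzero singular values of $G$ are bounded away from zero. So $\epsilon(G^TG+\epsilon I)^{-1}$ is within $O(\epsilon)$ of the projection onto $\ker G$. This is a uniformly random subspace whose relative dimension tends to $1-\alpha$.

Compress that projection to the skew-symmetric matrices, whose relative dimension tends to $1/2$. By Wachter (1980) and Collins and Male (2014), the spectrum converges in Hausdorff distance to the interval with endpoints
$$\tfrac12\big(\sqrt{1-\alpha}\pm\sqrt\alpha\big)^2,\tag{7}$$
together with the point $1$ if $\alpha<1/2$, or the point $0$ if $\alpha>1/2$.

For $\alpha<1/2$, the ratio of the extreme points gives the first case. For $1/2<\alpha<1$, the condition number is $\|\epsilon I+R(G)\|\cdot\|(\epsilon I+R(G))^{-1}\|$. Up to a factor $1+O(\epsilon)$, this is (6) times the upper endpoint in (7), divided by $\epsilon$. This gives the second case. $\square$
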